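# Limit Set of P-Stationary Points for Soft Quadratic Surface Support Vector Machine with 0-1 Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method of Li and Song for the soft quadratic surface support vector machine with 0-1 loss ($L_{0/1}$-SQSSVM) computes P-stationary points. We ask which classifiers these points approximate on large random samples from two overlapping classes. We give a criterion, sharp up to its boundary cases, for all growth rates of the penalty and proximal parameters, and we count the P-stationary points. If the penalty is $o(\log n)$, the criterion does not involve the labels. For larger penalties it does, but it favours the negative of a Bayes classifier over the Bayes classifier itself. We also show that every indefinite quadratic function is a limit of local minimizers, while a regular definite one is such a limit exactly when an explicit matrix inequality holds.

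**Index Terms.** 0-1 loss function, quadratic surface support vector machine, P-stationary point, Newton method, moment problem, maximal spacing.

## I. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] classifies training data $(x^i,y_i)\in\mathbb R^m\times\{-1,1\}$, $i=1,\dots,n$, by a hyperplane with a large margin. To obtain curved boundaries without a kernel, Dagher [2] used a quadratic function
$$h(x)=\tfrac12x^TWx+b^Tx+c,\qquad W=W^T,$$
and Luo et al. [3] added a soft margin. Wang et al. [4] studied the linear SVM with the loss $\ell_{0/1}(t)$, which equals $1$ for $t>0$ and $0$ otherwise. Wu, Yang and Ye [5] combined the two ideas in the model
$$\min_{W,b,c}\ \sum_{i=1}^n\tfrac12\|Wx^i+b\|^2+\lambda\sum_{i=1}^n\ell_{0/1}(F_i(h)),\qquad F_i(h)=1-y_ih(x^i).\tag{1}$$

Let $f$ denote the first sum. A function $h$ is *P-stationary* with parameter $\alpha>0$ if, for some $z\in\mathbb R^n$,
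$$\nabla f(h)+\nabla F^Tz=0,\qquad F(h)\in\operatorname{prox}_{\alpha\lambda\|(\cdot)_+\|_0}(F(h)+\alpha z).\tag{2}$$
Following Zhou et al. [7], Li and Song [6] recently applied a Newton method to (2) and established its local quadratic convergence under a second-order sufficient condition.

The existing theory concerns one solution on one data set. A local minimizer is P-stationary for all $\alpha$ below a number $\alpha_*$ that depends on it [6], [7]. For the linear model, the local minimizers are hard-margin solutions on subsamples [8]. For strongly convex $f$, a P-stationary point with sufficiently large $\alpha$ is a global minimizer [7, Theorem 3.3]. The last fact suggests that increasing $\alpha$ removes poor classifiers and keeps good ones. However, none of these results says where the solutions of (2) lie. This leads to the following question.

> Which quadratic classifiers are approximated by solutions of (2) as $n\to\infty$? Can $\lambda$ and $\alpha$ be tuned to keep the Bayes classifier and discard its negative?

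Two other lines of work enter the answer. The first is the quadratic moment problem on a quadric, studied by Sturm and Zhang [9] and Fialkow and Nie [10]. We need a signed version on two quadrics, with bounds on both the number and the weights of the atoms.

The second concerns empty regions in random samples. Janson [11] treated a fixed convex shape, and Peres and Yang [12] recently found the sharp constant for all convex bodies. Ben-David et al. [13] showed that the largest gap on an interval locates the minimum of the density. As in [12], we use nets for upper bounds and a second moment with intersection estimates for lower bounds. Our regions are pairs of curved bands of a common shape, and their boundaries must carry support vectors with admissible multipliers.

Put $d=(m+1)(m+2)/2$. The main contributions are as follows.

(a) We determine which quadratic functions are limits of local minimizers of (1). For indefinite $W$ we also find the exact limiting size of multiplier that is needed (Theorem 3.1 and Corollary 4.1).

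(b) We give a sharp criterion for $h$ to be a limit of P-stationary points, together with the growth exponent of their number near $h$ (Theorem 4.1). The points we construct satisfy the hypotheses of the convergence theorem of [6]. When $n\sqrt{\lambda\alpha}$ has a finite limit, we obtain the leading constant of the count (Theorem 4.2).

(c) We answer the second question in the negative, apart from one boundary value of the parameters. There is even a range of parameters that discards a Bayes classifier and keeps its negative (Corollary 4.3).

## II. Preliminaries

Throughout, $m\ge2$ is fixed and $N=\lfloor d/2\rfloor$. Let $\mathcal Q$ be the $d$-dimensional space of polynomials of degree at most two, with norm
$$\|q\|=\sup_x|q(x)|/\omega(x),\qquad \omega(x)=1+\|x\|^2.$$
Its open balls are denoted by $B(h,r)$. A list of $d$ points is *unisolvent* if no nonzero $q\in\mathcal Q$ vanishes at all of them. "With high probability" (w.h.p.) means with probability tending to one. All proofs are given in the appendix.

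**Assumption 2.1.** The samples are independent copies of $(x,y)$, where $P(x\in A,\ y=\pm1)=\int_A\rho_\pm$. The functions $\rho_\pm$ are continuous and positive, and $\omega^k\rho_\pm$ is bounded for every $k$.

This assumption is in force throughout. It covers any two nondegenerate Gaussian classes. Define
$$\mathcal E_n(h,q)=\frac1n\sum_{i=1}^n\nabla h(x^i)^T\nabla q(x^i),\qquad \mathcal E=\mathbb E\,\mathcal E_n,\qquad \bar f(h)=\tfrac12\mathcal E(h,h).$$
Then $\mathcal E_n\to\mathcal E$ almost surely, and $\mathcal E$ depends only on the mean and covariance of $x$.

The parameters $\lambda$ and $\alpha$ may depend on $n$. We replace them by
$$\zeta_n=\frac1n\sqrt{2\lambda/\alpha},\qquad \delta_n=\sqrt{2\lambda\alpha},$$
which can take any positive values. Let $\mathcal T(h)=\{i:F_i(h)=0\}$ be the active set and put $w=z/n$. By the closed form of the proximal operator [7, (2.6)], condition (2) is equivalent to a *multiplier condition* together with a *gap condition*:
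$$\mathcal E_n(h,q)=\sum_{i\in\mathcal T(h)}w_iy_iq(x^i)\quad(q\in\mathcal Q),\qquad 0\le w_i\le\zeta_n,\tag{3}$$
$$F_i(h)\notin(0,\delta_n),\qquad i=1,\dots,n.\tag{4}$$

**Lemma 2.1.** The local minimizers of (1) are the solutions of (3) with $\zeta_n=\infty$. Almost surely, for $n>m$, every nonconstant local minimizer $h$ has at most $d$ active indices, is determined by its active set, and satisfies
$$\sum_{y_i=1}w_i=\sum_{y_i=-1}w_i=\tfrac12\mathcal E_n(h,h)>0.\tag{5}$$

We therefore also allow $(\zeta_n,\delta_n)=(\infty,0)$, in which case the results below describe all local minimizers.

**Definition 2.1.** A P-stationary point is *nondegenerate* if it has exactly $d$ active samples, these are unisolvent, their weights lie in $(0,\zeta_n)$, and every positive $F_i$ exceeds $\delta_n$.

At such a point the active gradients are independent, the critical cone is $\{0\}$, and $\alpha<\alpha_*$. These are the hypotheses for local quadratic convergence in [6, Section IV].

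**Definition 2.2.** A function $h\in\mathcal Q$ is *regular* if
$$h(x)=\tfrac12(x-x_0)^TW(x-x_0)+c_0,\qquad \det W\ne0,\quad c_0\ne\pm1,$$
and both margin surfaces $\{h=1\}$ and $\{h=-1\}$ are nonempty. The open set of regular functions is denoted by $\mathcal R$.

By (5), a nonconstant local minimizer has two nonempty margin surfaces. Up to a Lebesgue null set, $\mathcal R$ is the set of all functions with this property.

**Lemma 2.2.** Let $h\in\mathcal R$, $\eta\in\{\pm1\}$, $p_0=1-\eta h$ and $d\mu=\rho_\eta\,dx$. There is a closed ball $B_0$ around $p_0$ such that the following assertions hold for $p\in B_0$.

(i) Every $q\in\mathcal Q$ that vanishes on a nonempty relatively open subset of $\{p=0\}$ is a multiple of $p$.

(ii) The integral $k_\eta(p)=\int_{p=0}\rho_\eta\|\nabla p\|^{-1}dS$ is finite, positive and continuous in $p$.

(iii) $\mu(|p|\le\varepsilon\omega)\le C\varepsilon$ for all $\varepsilon>0$.

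(iv) If $p'$ lies in a fixed bounded subset of $\mathcal Q$ and $r=\operatorname{dist}(p',\mathbb Rp)>0$, then
$$\mu(|p|\le\varepsilon\omega,\ |p'|\le\varepsilon\omega)\le C\varepsilon(\varepsilon/r)^\theta,\qquad\theta=\frac1{4m+12}.$$

The constant $C$ does not depend on $p$, $p'$ or $\varepsilon$.

## III. The Multiplier Condition

In this section we solve the limiting form of (3).

**Definition 3.1.** A *representation* of $h\in\mathcal R$ consists of $d$ points $\xi_j$, not necessarily distinct, signs $\eta_j$ and weights $w_j>0$ such that
$$h(\xi_j)=\eta_j,\qquad \mathcal E(h,q)=\sum_{j=1}^dw_j\eta_jq(\xi_j)\quad(q\in\mathcal Q).\tag{6}$$
Its *height* is $\max_jw_j$. With $\inf\emptyset=\infty$, put
$$\Gamma(h)=\lim_{r\downarrow0}\ \inf\{\text{heights of representations of functions in }B(h,r)\}.$$

A solution of (6) with fewer than $d$ points gives a representation by repeating a point and splitting its weight. Reversing all signs shows that $\Gamma(-h)=\Gamma(h)$.

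Taking $q=1$ and $q=h$ shows that each sign has total weight $\bar f(h)$. One sign occurs at most $N$ times, so
$$\Gamma(h)\ge\bar f(h)/N>0.\tag{7}$$
For a symmetric matrix $A$, let $\operatorname{tr}A_-$ be the sum of the absolute values of its negative eigenvalues.

**Theorem 3.1.** Let $h\in\mathcal R$. Then the following assertions hold.

(i) If $W$ is indefinite, then $\Gamma(h)=\bar f(h)/N$.

(ii) If $W$ is positive definite, then $\Gamma(h)$ is the least height of a representation of $h$ itself. Put
$$u=W^{1/2}(x-x_0),\qquad M=\mathbb E\,uu^T,\qquad v=\frac{W\,\mathbb Eu}{\bar f(h)},\qquad D=\frac{WM+MW}{\bar f(h)}.$$
Then $\Gamma(h)<\infty$ if and only if
$$\min_{a\in\mathbb R^m}\Big\{\|a\|^2+\operatorname{tr}\big(D-vv^T-va^T-av^T\big)_-\Big\}\le2(|c_0|-1),\tag{8}$$
and in that case $\Gamma(h)\le\bar f(h)$.

For negative definite $W$, apply (ii) to $-h$. The next proposition allows us to pass between (6) and a finite sample.

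**Proposition 3.1.** Let $h\in\mathcal R$ and $\zeta\in[0,\infty]$.

(i) If $\Gamma(h)<\zeta$, then every neighbourhood of $h$ contains a function with a unisolvent representation of height less than $\zeta$.

(ii) If $\Gamma(h)>\zeta$ or $\Gamma(h)=\infty$, then there is $r>0$ such that w.h.p. no function in $B(h,r)$ satisfies (3) with $\zeta$ in place of $\zeta_n$.

## IV. The Limit Set of P-Stationary Points

In this section we add the gap condition. We assume that
$$\zeta_n\to\zeta\in[0,\infty],\qquad \frac{n\delta_n}{\log n}\to s\in[0,\infty].$$
Every deterministic sequence of parameters has a subsequence of this kind.

### A. Threshold and counting

For $h\in\mathcal R$, define
$$\kappa_\pm(h)=\int_{h=\pm1}\frac{\rho_\pm}{\|\nabla h\|}\,dS,\qquad \kappa=\kappa_++\kappa_-,$$
$$K(h)=\max\Big\{\frac{\kappa_+(h)}{d-1},\ \frac{\kappa_-(h)}{d-1},\ \frac{\kappa(h)}d\Big\}.$$
The denominators have a geometric meaning. One margin surface has $d-1$ free parameters, while the pair has $d$.

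We say that $h$ is *retained* if every ball around $h$ contains a nondegenerate P-stationary point w.h.p. We say that $h$ is *rejected* if some ball around $h$ contains no P-stationary point w.h.p. Let $\mathcal N_n(U)$ be the number of nonconstant P-stationary points in $U$.

**Theorem 4.1.** Let $h\in\mathcal R$. Then the following assertions hold.

(i) If $\Gamma(h)=\infty$, or $\Gamma(h)>\zeta$, or $sK(h)>1$, then $h$ is rejected.

(ii) If $\Gamma(h)<\zeta$ and $sK(h)<1$, then $h$ is retained. Moreover, for every $\varepsilon>0$ and every sufficiently small $r>0$, w.h.p.
$$n^{d-s\kappa(h)-\varepsilon}\le\mathcal N_n(B(h,r))\le n^{d-s\kappa(h)+\varepsilon}.$$
The lower bound holds for the nondegenerate points alone.

For gaps of order at most $1/n$ the count can be made exact. Take $d$ independent samples, which are almost surely unisolvent. Let $H\in\mathcal Q$ interpolate their labels, and let $w_1,\dots,w_d$ be the real numbers that solve (6) for $H$ at these samples. For a Borel set $U\subseteq\mathcal Q$, put
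$$\nu_{\zeta,\sigma}(U)=\frac1{d!}\,\mathbb E\Big[e^{-\sigma\kappa(H)};\ H\in U\cap\mathcal R,\ 0<w_j<\zeta\text{ for all }j\Big].$$

**Theorem 4.2.** If $n\delta_n\to\sigma<\infty$, then $n^{-d}\mathcal N_n(U)\to\nu_{\zeta,\sigma}(U)$ in probability for every Borel set $U$.

### B. Consequences for classification

**Corollary 4.1.** Let $h\in\mathcal R$. The distance from $h$ to the set of local minimizers of (1) tends to zero in probability if and only if $W$ is indefinite, or $W$ is definite and (8) holds for the convex one of $\pm h$. The number of nonconstant local minimizers is asymptotic in probability to $\nu_{\infty,0}(\mathcal Q)\,n^d$, and $\nu_{\infty,0}(\mathcal Q)>0$.

**Corollary 4.2.** Let $h\in\mathcal R$.

(i) If $\lambda=o(\log n)$, then $h$ is retained when $\Gamma(h)<\zeta$ and rejected when $\Gamma(h)>\zeta$. This criterion depends on the distribution only through the mean and covariance of $x$.

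(ii) If $\zeta=0$ or $s=\infty$, then $h$ is rejected. For all other $(\zeta,s)$, if $W$ is indefinite, then some positive multiple of $h$ is retained.

Thus any tuning that retains a regular function also retains, at some scale, every decision rule $\operatorname{sign}h$ with $W$ nonsingular and indefinite, whatever its error rate.

Finally, suppose that $h\in\mathcal R$ satisfies
$$\rho_+>\rho_-\ \text{ on }\{h=1\},\qquad \rho_->\rho_+\ \text{ on }\{h=-1\}.\tag{9}$$
This holds whenever $h$ is a Bayes classifier, in the sense that $\operatorname{sign}h=\operatorname{sign}(\rho_+-\rho_-)$. In that case $-h$ has the largest error of all classifiers.

**Corollary 4.3.** Under (9), $K(-h)<K(h)$. If $h=\beta\log(\rho_+/\rho_-)$ with $\beta>0$, then $K(-h)=e^{-1/\beta}K(h)$. Moreover, the following assertions hold under (9).

(i) If $\zeta\ne\Gamma(h)$ and $h$ is retained, then $-h$ is retained.

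(ii) If $\zeta>\Gamma(h)$ and $1/K(h)<s<1/K(-h)$, then $h$ is rejected and $-h$ is retained.

(iii) Fix $\zeta\in(\Gamma(h),\infty)$ and a sufficiently small $r>0$. There is $c>0$ such that, for every fixed $\lambda>0$ and $\alpha=2\lambda/(\zeta n)^2$, the ratio
$$\mathcal N_n(B(-h,r))\big/\mathcal N_n(B(h,r))$$
converges in probability to a limit that is at least $ce^{c\lambda}$.

**Remark 4.1.** Condition (4) asks for a band without positive samples beside $\{h=1\}$, and a band without negative samples beside $\{h=-1\}$. Such bands are easier to find when each margin surface lies among the other class. This is the source of the reversal.

## V. Examples

Let $m=2$, so that $d=6$ and $N=3$. Consider two equally likely Gaussian classes with
$$\rho_\pm(x)=\frac1{2\pi}\exp\big(-2x_1^2-2x_2^2\pm2\sqrt3\,x_1x_2\big).$$
They have unit variances and correlations $\pm\sqrt3/2$. The unlabelled vector $x$ has mean $0$ and covariance $I$.

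### A. A Bayes classifier and its negative

The function $h=4x_1x_2$ is a Bayes classifier with error $1/6$, and $-h$ has error $5/6$. Theorem 3.1 gives $\Gamma(\pm h)=16/3$. Substituting $4x_1^2=e^\tau$ along the hyperbolas gives
$$\kappa_+(\pm h)=\kappa_-(\pm h)=\frac{e^{\pm\sqrt3/2}}{4\pi}\int_0^\infty e^{-\cosh\tau}d\tau.$$
Hence $1/K(h)\approx37.7$ and $1/K(-h)\approx212.9$. For $\zeta>16/3$ we obtain the following.

| Range of $s$ | $h$ (error $1/6$) | $-h$ (error $5/6$) |
|---|---|---|
| $s<1/K(h)$ | retained | retained |
| $1/K(h)<s<1/K(-h)$ | rejected | retained |
| $s>1/K(-h)$ | rejected | rejected |

### B. Circles that are not limits of local minimizers

Let $h=\frac1{18}\|x-e_1\|^2+c_0$ with $c_0<-1$. Then $v=-2e_1$ and $D=\operatorname{diag}(8/3,4/3)$. By convexity and reflection symmetry, the minimum in (8) is attained at some $a=\tau e_1$. It equals
$$\min_\tau\{\tau^2+(4/3-4\tau)_+\}=1/9.$$
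Thus $h$ is a limit of local minimizers exactly when $c_0\le-19/18$.

## VI. Conclusion

We have located the P-stationary points of $L_{0/1}$-SQSSVM near every regular quadratic function, leaving undecided only the boundary cases $\Gamma(h)=\zeta<\infty$ and $sK(h)=1$. The threshold imposed by the multiplier condition ignores the labels. The threshold imposed by the gap condition favours the negative of a Bayes classifier.

These results describe the solutions of the stationary equation and do not say which one a given run reaches. They are therefore compatible with the accuracy reported in [6]. They show that stationarity and the second-order condition alone cannot account for it.

## References

[1] C. Cortes and V. Vapnik, "Support-vector networks," *Mach. Learn.*, vol. 20, pp. 273–297, 1995.

[2] I. Dagher, "Quadratic kernel-free non-linear support vector machine," *J. Global Optim.*, vol. 41, pp. 15–30, 2008.

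[3] J. Luo, S.-C. Fang, Z. Deng, and X. Guo, "Soft quadratic surface support vector machine for binary classification," *Asia-Pac. J. Oper. Res.*, vol. 33, 2016.

[4] H. Wang, Y. Shao, S. Zhou, C. Zhang, and N. Xiu, "Support vector machine classifier via $L_{0/1}$ soft-margin loss," arXiv:1912.07418.

[5] M. Wu, Z. Yang, and J. Ye, "Nonlinear kernel-free quadratic hyper-surface support vector machine with 0-1 loss function," preprint, 2024.

[6] G. Li and W. Song, "Newton method for soft quadratic surface support vector machine with 0-1 loss function," arXiv:2605.09361.

[7] S. Zhou, L. Pan, N. Xiu, and H.-D. Qi, "Quadratic convergence of smoothing Newton's method for 0/1 loss optimization," *SIAM J. Optim.*, vol. 31, 2021; arXiv:2103.14987.

[8] P. Zhang, N. Xiu, and H. Qi, "Local duality for sparse support vector machines," arXiv:2601.20170.

[9] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, pp. 246–267, 2003.

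[10] L. Fialkow and J. Nie, "Positivity of Riesz functionals and solutions of quadratic and quartic moment problems," arXiv:0908.3230.

[11] S. Janson, "Maximal spacings in several dimensions," *Ann. Probab.*, vol. 15, pp. 274–280, 1987.

[12] Y. Peres and B. Yang, "Maximal volume of convex bodies avoiding random points and lacunary dilates," arXiv:2610.09790.

[13] S. Ben-David, T. Lu, D. Pál, and M. Sotáková, "Learning low-density separators," arXiv:0805.2891.

[14] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, pp. 345–356, 1973.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

## Appendix

### Proof of Lemma 2.1

Near $h$, violated constraints stay violated and strictly satisfied constraints stay satisfied. Violating an active constraint costs $\lambda$, which exceeds the local variation of $f$. Hence, as in [8, Lemma 3.2], $h$ is a local minimizer exactly when it minimizes the convex function $f$ subject to $F_i\le0$ for $i\in\mathcal T(h)$. The KKT conditions of this linearly constrained problem are (3) with $\zeta_n=\infty$.

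Almost surely $x^1,\dots,x^{m+1}$ are affinely independent, so $\mathcal E_n(q,q)>0$ for nonconstant $q$. Taking $q=1$ and $q=h$ in (3) gives (5). In particular, both labels are active.

If $h$ and $h'$ have the same active set, then $q=h-h'$ vanishes on it, and (3) gives $\mathcal E_n(q,q)=0$. Thus $q$ is constant, and hence zero.

Let $\phi$ be the vector of the $d$ monomials. If more than $d$ indices were active, some $d+1$ rows $(\phi(x^i)^T,y_i)$, with both labels present, would have determinant zero. For fixed labels this determinant is a nonzero polynomial in the points. Indeed, it is nonzero when two oppositely labelled points coincide and the $d$ distinct points are unisolvent. So this event has probability zero. ∎

### Proof of Lemma 2.2

Rotate the coordinates so that the Hessian of $p_0$ has no zero diagonal entry. Almost every rotation does this. Choose $B_0$ so that this property persists, the Hessian stays nonsingular, the critical value stays nonzero, and the zero set stays nonempty. Each $p\in B_0$ is irreducible, because its homogenization has rank $m+1\ge3$.

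The gradient of $p$ is small only near its centre, where $p$ is bounded away from zero. Hence there are $\varepsilon_0,c>0$ such that
$$|p(x)|\le\varepsilon_0\omega(x)\ \Longrightarrow\ \max_j|\partial_jp(x)|\ge c.\tag{10}$$

Fix $j$, write $t=x_j$, and let $x'$ denote the other coordinates. Write $p=at^2+b(x')t+c_1(x')$. For $q\in\mathcal Q$, subtract the multiple of $p$ that removes the $t^2$ term, and call the remainder $l(x')t+k(x')$. The resultant
$$\operatorname{Res}_j=ak^2-bkl+c_1l^2=l^2p-(lt+k)(alt-ak+bl)\tag{11}$$
is a polynomial in $x'$ of degree at most four.

Suppose that $\operatorname{Res}_j\equiv0$. If $l\not\equiv0$, then the irreducible polynomial $p$ divides a nonzero polynomial of degree one in $t$, which is impossible. Thus $l\equiv0$, and then $k\equiv0$. Therefore $\operatorname{Res}_j\equiv0$ implies $q\in\mathbb Rp$.

(i) For some $j$, the given subset contains a graph over an open set of $x'$. By (11), $\operatorname{Res}_j$ vanishes on this open set, so $q\in\mathbb Rp$.

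(ii) The part of $\{p=0\}$ where $|\partial_jp|$ is the largest partial derivative projects at most two-to-one along the $j$th axis, with area factor at most $\sqrt m$. Hence $\{p=0\}$ has area at most $CR^{m-1}$ in $\|x\|\le R$. By (10) and the decay of $\rho_\eta$, the tails of the integral are uniformly small. After a continuous compactly supported cutoff, continuity follows from the implicit function theorem. Positivity is clear.

(iii) We may assume $\varepsilon\le\varepsilon_0$. On a line parallel to the $j$th axis, $p$ has two monotone branches. So the set $\{|p|\le\tau,\ |\partial_jp|\ge c\}$ meets this line in length at most $4\tau/c$. By (10), the set $\{|p|\le\varepsilon\omega,\ \|x\|\le R\}$ has volume at most $C\varepsilon R^{m+1}$ for $R\ge1$. Summing over dyadic shells gives (iii), and also
$$\mu(|p|\le\varepsilon\omega,\ \|x\|\ge R)\le C\varepsilon/R.\tag{12}$$

(iv) By (iii), we may assume $\varepsilon\le\min\{\varepsilon_0,r\}$. Write $p'=\tau p+rq$ with $\|q\|=\operatorname{dist}(q,\mathbb Rp)=1$. Both $\tau$ and $r$ are bounded. The possible pairs $(p,q)$ form a compact set, so the supremum of $|\operatorname{Res}_j|$ on the unit ball is bounded below.

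On the set in question, for $\|x\|\le R$, we have $|p|+|q|\le CR^2\varepsilon/r$. Thus $|\operatorname{Res}_j(x')|\le CR^4\varepsilon/r$ by (11).

The Remez inequality of [14] states that
$$\sup_V|P|\le\big(4k\operatorname{vol}V/\operatorname{vol}E\big)^{\deg P}\sup_E|P|$$
for a polynomial $P$, a convex body $V\subset\mathbb R^k$ and a set $E\subset V$ of positive measure. Hence the possible $x'$ have measure at most $CR^m(\varepsilon/r)^{1/4}$.

Over each such $x'$, the part with $|\partial_jp|\ge c$ has length at most $CR^2\varepsilon$. Summing over $j$ and using (12) gives the bound
$$C\varepsilon\big(R^{m+2}(\varepsilon/r)^{1/4}+R^{-1}\big).$$
Take $R=(r/\varepsilon)^\theta$. ∎

### Proof of Theorem 3.1

(i) Put $w=\bar f(h)/N$. By (7), it suffices to find, for a dense set of indefinite $h$, a solution of (6) with $N$ points of each sign and all weights equal to $w$. For such points on the margin surfaces, the equations for $q=1$ and $q=h$ hold automatically.

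*Case $m\ge3$.* Translate so that $x_0=0$, and write $[u,v]=u^TWv$. Let $\mathcal H$ be a complement of $\mathbb RW$ in the symmetric matrices. It remains to treat $q=\frac12x^TQx+l^Tx$ with $Q\in\mathcal H$. For these, write $\mathcal E(h,q)/w=L(Q)+l^TV$.

We look for points $u_j/\varepsilon\pm v_j/2$ with signs $\pm1$, where $j=1,\dots,N$. The required equations are
$$[u_j,u_j]+\varepsilon^2\big(\tfrac14[v_j,v_j]+2c_0\big)=0,\tag{13}$$
$$[u_j,v_j]=2\varepsilon,\qquad\sum_jv_j=V,\qquad\sum_ju_j^TQv_j=\varepsilon L(Q)\quad(Q\in\mathcal H).\tag{14}$$

We first solve them at $\varepsilon=0$. Choose $u_1\ne0$ with $[u_1,u_1]=0$, and complete it to a basis by vectors $a_2,\dots,a_m$ with $[u_1,a_j]\ne0$. Put
$$u_j=a_j-\frac{[a_j,a_j]}{2[u_1,a_j]}u_1,\qquad j=2,\dots,m.$$
Then $u_1,\dots,u_m$ is a basis of null vectors, and $[u_1,u_j]\neq0$ for $j\ge2$. Since $N\ge m+2$, we can set $u_{m+1}=-u_1$, $u_{m+2}=-u_2$, and $u_j=u_1$ for any remaining $j$.

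We claim that the left side of (14) is a surjective linear map of $(v_j)$. A linear relation among its components has the form
$$Qu_j+l=\theta_jWu_j\quad\text{for all }j,\qquad Q\in\mathcal H.$$
Adding the equations for $u_1$ and $-u_1$ gives $l\in\mathbb RWu_1$. Similarly $l\in\mathbb RWu_2$, so $l=0$. Symmetry of $Q$ now gives $(\theta_1-\theta_j)[u_1,u_j]=0$. Hence $Q=\theta_1W$, which forces $Q=0$ and all $\theta_j=0$. This proves the claim.

Thus (13)–(14) has a solution at $\varepsilon=0$. Its Jacobian in $(u,v)$ there is block triangular with surjective diagonal blocks. The implicit function theorem gives solutions for small $\varepsilon\ne0$.

*Case $m=2$.* Here $N=3$. Write $h=l_1l_2+c_0$ in affine coordinates $(l_1,l_2)$, and put
$$t_\pm=\pm1-c_0,\qquad A_k=\mathcal E(h,l_1^k)/w,\qquad B_k=\mathcal E(h,l_2^k)/w\qquad(k=1,2).$$
We may assume $B_1\ne0$ and $B_2\ne\pm B_1^2$. Indeed, these conditions say that
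$$\mathcal E(l_1l_2,l_2)\qquad\text{and}\qquad \mathcal E(l_1l_2,l_2^2)\,\bar f(l_1l_2)\mp3\,\mathcal E(l_1l_2,l_2)^2$$
do not vanish. These are nonzero polynomials in the coefficients of $l_1,l_2$. For the first, take $l_1=1$ and $l_2$ nonconstant. For the others, take $l_1=l_2$ nonconstant with mean zero.

A point of $\{l_1l_2=t_\pm\}$ is determined by one nonzero coordinate. Take positive points with $l_1=1/\varepsilon+a_1$, with $l_1=-1/\varepsilon+a_2$, and with $l_2=u$. Take negative points with $l_1=\pm1/\varepsilon$ and with $l_2=u'$. The equations for $q=l_1,\ \varepsilon l_1^2,\ l_2,\ l_2^2$ extend smoothly to $\varepsilon=0$, where they read
$$a_1+a_2+\frac{t_+}u-\frac{t_-}{u'}=A_1,\qquad2(a_1-a_2)=0,\qquad u-u'=B_1,\qquad u^2-u'^2=B_2.$$
Our assumptions give a solution with $u,u'\ne0$ and nonsingular Jacobian. The implicit function theorem applies again.

(ii) Consider representations of functions $g_k\to h$. Their points are bounded because $W$ is definite. Their weights are bounded because they sum to $2\bar f(g_k)$. Any subsequential limit gives a representation of $h$, after deleting zero weights and splitting others. This proves the first assertion. Each weight is at most $\bar f(h)$, which proves the last.

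In the coordinate $u$, the margin surfaces are spheres with squared radii $r_-^2=2(|c_0|-1)$ and $r_+^2=r_-^2+4$. Also $\mathcal E(h,q)=\mathbb E[u^TW\nabla_uq]$ and $\operatorname{tr}D=4$. By Carathéodory's theorem for cones, $h$ has a representation exactly when there are finitely supported probability measures on the outer and inner spheres whose means differ by $v$ and whose second moment matrices differ by $D$.

Such a measure on a sphere of radius $r$, with mean $a$ and covariance $S\succeq0$, exists exactly when $\|a\|^2+\operatorname{tr}S=r^2$ (compare [9], [10]). Necessity is clear, and a point mass works if $S=0$. Otherwise write $S=\sum s_ie_ie_i^T$ with orthonormal $e_i$. Consider the chord through $a$ in direction $e_i$. The measure on its endpoints with mean $a$ has covariance $(r^2-\|a\|^2)e_ie_i^T$. Mix these measures with weights $s_i/\operatorname{tr}S$.

Let $a$ be the mean on the inner sphere. We therefore need $S_\pm\succeq0$ with
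$$S_+-S_-=D_a:=D-vv^T-va^T-av^T,\qquad\operatorname{tr}S_-=r_-^2-\|a\|^2.$$
The trace condition for $S_+$ then follows from $\operatorname{tr}D=4$.

Restricting to the negative eigenspace of $D_a$ shows that $\operatorname{tr}S_-\ge\operatorname{tr}(D_a)_-$ is necessary. Every such trace is attained by adding the same nonnegative multiple of $I$ to the positive and negative parts of $D_a$. This gives (8). ∎

### Proof of Proposition 3.1

(i) Take a representation of height less than $\zeta$ of a function near $h$, and fix its signs $\eta_j$. Both signs occur. We show that it can be perturbed to a unisolvent representation of a nearby function.

*Step 1.* For $g\in\mathcal R$, the unisolvent lists are dense in $\prod_j\{g=\eta_j\}$. Indeed, by Lemma 2.2(i), the evaluations at points of any nonempty open piece of $\{g=\eta\}$ span the hyperplane $H_\eta=(g-\eta)^\perp$ of $\mathcal Q^*$. If the determinant vanished on a product of such pieces, multilinearity would make it vanish on $\prod_jH_{\eta_j}$. But this product contains a basis: take a basis of $H_1\cap H_{-1}$ and one further vector from each hyperplane.

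*Step 2.* Let $\mathcal M$ be the set of $(g,\xi,w)\in\mathcal R\times\mathbb R^{md}\times\mathbb R^d$ satisfying the $2d$ equations (6). Their differentials are independent. To see this, suppose that
$$\sum_j\nu_jg(\xi_j)+\mathcal E(g,q)-\sum_jw_j\eta_jq(\xi_j)$$
has zero differential at a point of $\mathcal M$, for some $\nu\in\mathbb R^d$ and $q\in\mathcal Q$. Varying $w$ gives $q(\xi_j)=0$. Varying $g$ in the direction $q$ then gives $\mathcal E(q,q)=0$, so $q=0$. Varying $\xi_j$ gives $\nu_j\nabla g(\xi_j)=0$, so $\nu=0$. Hence $\mathcal M$ is a semialgebraic manifold of dimension $md$.

*Step 3.* We use a consequence of Hardt's triviality theorem [15, Section 9.3]. If all nonempty fibres of a continuous semialgebraic map have dimension $k$, then the dimension of its domain is $k$ plus that of its image. The same holds with "at most" in both places.

For $r<d$, let $\mathcal I_r$ be the set of $(g,\xi)$ with $g\in\mathcal R$, $g(\xi_j)=\eta_j$, and evaluations at the $\xi_j$ of rank $r$. By Step 1,
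$$\dim\mathcal I_r<d+d(m-1)=md.$$
Let $Z_r$ be its projection onto $\xi$. The fibres of this projection are nonempty open subsets of affine spaces of dimension $d-r$. Thus $\dim Z_r+d-r<md$.

For fixed $\xi\in Z_r$, the equations (6) determine $g$ uniquely, as in the proof of Lemma 2.1. They confine $w$ to an affine space of dimension $d-r$. So the part of $\mathcal M$ over $Z_r$ has dimension less than $md$. The unisolvent part of $\mathcal M$ is therefore dense. Since the conditions $0<w_j<\zeta$ are open, (i) follows.

(ii) Suppose that $W$ is indefinite. By Lemma 2.1, every nonconstant local minimizer $g$ has $\max_iw_i\ge\mathcal E_n(g,g)/(2N)$. By Theorem 3.1(i), this exceeds $\zeta$ when $(g,\mathcal E_n)$ is near $(h,\mathcal E)$.

Suppose that $W$ is definite. If (3) had solutions with at most $d$ points and weights at most $\zeta$ for pairs $(g,\mathcal E_n)$ arbitrarily near $(h,\mathcal E)$, the compactness argument in Theorem 3.1(ii) would give a representation of $h$ of height at most $\zeta$. This contradicts the hypothesis. In both cases the conclusion follows from $\mathcal E_n\to\mathcal E$. ∎

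### Proof of Theorem 4.1

We repeatedly use one estimate. For $p$ near $1-\eta h$, small $\delta\ge0$ and a fixed real number $\tau$,
$$P\big(y=\eta,\ \tau\omega/n<p(x)<\delta-\tau\omega/n\big)=\int_0^\delta k_\eta(p-t)\,dt+O(1/n).\tag{15}$$
This follows from the coarea formula and Lemma 2.2(iii) applied to $p$ and $p-\delta$. Note that $k_\eta(1-\eta h)=\kappa_\eta(h)$.

**(i)** The cases involving $\Gamma$ follow from Proposition 3.1(ii), after increasing $\zeta$ slightly if it is finite.

Suppose that $sK(h)>1$. Choose a finite $s'<s$ with $s'K(h)>1$, and put $\delta'=s'\log n/n$. Then $\delta'\le\delta_n$ for large $n$. Given $\varepsilon>0$, take $r$ small and choose a $1/n$-net of $B(h,r)$ with $O(n^d)$ points. If a P-stationary point lies within $1/n$ of a net point $g$, then by (4) the band
$$\{(x,y):\ \omega/n<1-yg(x)<\delta'-\omega/n\}$$
contains no sample. By (15), the expected number of net points with an empty band is
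$$O\big(n^{d-s'(\kappa(h)-\varepsilon)}\big).\tag{16}$$
This proves rejection if $s'\kappa(h)>d$.

Otherwise $s'\kappa_\eta(h)>d-1$ for some $\eta$. Choose a linear functional $\Lambda$ with $\Lambda(1-\eta h)=1$. For a P-stationary point $g$ near $h$, put $p=(1-\eta g)/\Lambda(1-\eta g)$. No sample with label $\eta$ satisfies $0<p(x)<\delta'/(1+\varepsilon)$.

The polynomial $p$ lies near $1-\eta h$ in the hyperplane $\Lambda=1$, where a $1/n$-net needs only $O(n^{d-1})$ points. By (15), the probability that such a $g$ exists is
$$O\big(n^{d-1-s'(\kappa_\eta(h)-\varepsilon)/(1+\varepsilon)}\big).$$
This tends to zero for small $\varepsilon$.

**(ii), upper bound.** For a net point $g$, the number of samples with $|1-yg(x)|\le\omega/n$ is binomial with bounded mean. It is at least $k$ with probability at most $C^k/k!$. Hence w.h.p. it is at most $\log n$ for all net points.

By Lemma 2.1, at most $(1+\log n)^d$ local minimizers then lie within $1/n$ of each net point. This suffices if $s=0$. If $s>0$, apply Markov's inequality to (16) with $s'$ close to $s$.

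**(ii), lower bound.** By Proposition 3.1(i) and continuity of $\kappa_\pm$, we may move $h$ slightly and shrink the ball. We may thus assume that $h$ has a unisolvent representation $(\xi_j,\eta_j,w_j)$ of height less than $\zeta$.

Choose disjoint small balls $U_j$ around the $\xi_j$, and decrease $r$, so that the following two properties hold for all $x_j\in U_j$.

- There is a fixed $C_0\ge1$ with $\|q\|\le C_0\max_j|q(x_j)|$ for all $q\in\mathcal Q$.
- If $g\in B(h,r)$ and $\|\mathcal E_n-\mathcal E\|\le r$, the solution of $\mathcal E_n(g,q)=\sum_jw_j'\eta_jq(x_j)$, $q\in\mathcal Q$, has all $w_j'$ in a fixed compact subset of $(0,\zeta)$.

*Step 1: a grid.* Fix a small $\varepsilon>0$ and put $L=n^{1-\varepsilon}$. Write $\mathcal Q=\mathbb R1\oplus\mathbb Rh\oplus\mathcal V$. For $u\in\mathcal V$, define
$$p_{u,t}=h+u-t,\qquad g_{u,t_+,t_-}=\frac{2(h+u)-t_+-t_-}{t_+-t_-}.$$
The second map is a diffeomorphism near $(0,1,-1)$, and
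$$g_{u,t_+,t_-}\mp1=\frac2{t_+-t_-}\,p_{u,t_\pm}.\tag{17}$$

Let $G_0$, $G_+$ and $G_-$ be grids of mesh $1/L$ in small fixed neighbourhoods of $0\in\mathcal V$, $1$ and $-1$. Their sizes are of order $L^{d-2}$, $L$ and $L$. Take the neighbourhoods so small that:

- $g_{u,t_+,t_-}\in B(h,r/2)$ and $\frac12\le\frac12(t_+-t_-)\le1+\varepsilon$;
- for $t\in G_\eta$, we have $k_\eta(-\eta p_{u,t})\le\kappa_\eta(h)+\varepsilon$;
- for $t\in G_{\eta_j}$, the surface $\{p_{u,t}=0\}$ meets the concentric ball of half the radius of $U_j$.

For an index $a=(u,t)\in G_0\times G_\eta$, define a band and, for each $j$ with $\eta_j=\eta$, a patch inside it:
$$S_a=\{(x,\eta):\ -2\omega/n\le-\eta p_a(x)\le(1+\varepsilon)\delta_n+2\omega/n\},$$
$$Q_{a,j}=\{(x,\eta):\ x\in U_j,\ |p_a(x)|\le1/(2C_0n)\}.$$
Let $A_a$ be the event that each of these patches contains exactly one sample and $S_a$ contains no other sample.

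*Step 2: from the events to stationary points.* Suppose that $A_{u,t_+}$ and $A_{u,t_-}$ occur, and put $g=g_{u,t_+,t_-}$. By (17), the $d$ samples in the patches satisfy $|g(x_j)-\eta_j|\le1/(C_0n)$. Their interpolant $g^*$ therefore satisfies $\|g^*-g\|\le1/n$.

By (17) again, every sample with $0\le1-yg^*(x)\le\delta_n$ lies in one of the two bands. It is therefore one of these $d$ samples. Thus $g^*$ is a nondegenerate P-stationary point whenever $n$ is large and $\|\mathcal E_n-\mathcal E\|\le r$. Different triples give different points $g^*$, because the functions $g$ are at least $c/L$ apart.

*Step 3: asymptotic independence.* Put $\pi_{a,j}=nP(Q_{a,j})$, $\sigma_a=nP(S_a)$ and $\psi_a=e^{-\sigma_a}\prod_j\pi_{a,j}$. The coarea formula gives $c\le\pi_{a,j}\le C$. By (15), for large $n$ and $a\in G_0\times G_\eta$,
$$\psi_a\ge\psi_\eta:=n^{-s\kappa_\eta(h)-C_1\varepsilon},\tag{18}$$
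where $C_1$ does not depend on $\varepsilon$.

Bands with opposite labels are disjoint. For distinct $a,a'$ with the same label, both $p_a$ and $p_{a'}$ have $h$-coordinate $1$. Hence $|1-\tau|\le C\|p_{a'}-\tau p_a\|$ for all $\tau$, which gives
$$\operatorname{dist}(p_{a'},\mathbb Rp_a)\ge c\|p_{a'}-p_a\|\ge c'/L.$$
Since $s<\infty$, we have $S_a\subset\{|p_a|\le C\omega\log n/n\}$. Lemma 2.2(iv) now gives
$$nP(S_a\cap S_{a'})\le C(\log n)^{1+\theta}n^{-\varepsilon\theta}\to0.$$

We claim that, uniformly over sets of at most four distinct indices,
$$P\Big(\bigcap_aA_a\Big)=(1+o(1))\prod_a\psi_a.\tag{19}$$
Let $S$ be the union of their bands, $O$ the union of the pairwise intersections, and $Q$ the union of their $k\le4d$ patches. Then
$$nP(O)=o(1),\qquad nP(Q)=O(1),\qquad nP(S)=\sum_a\sigma_a+o(1)=O(\log n).$$
The part of $\bigcap A_a$ with no sample in $O$ has probability
$$\frac{n!}{(n-k)!}\,(1-P(S))^{n-k}\prod_{a,j}P(Q_{a,j}\setminus O)=(1+o(1))\prod_a\psi_a.$$
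On the remaining part, $S$ contains $l\le k$ samples, all in $Q$ and at least one in $O$. Its probability is at most
$$\sum_{l=1}^knP(O)\,(nP(Q))^{l-1}(1-P(S))^{n-l}=o\Big(\prod_a\psi_a\Big).$$
This proves (19).

*Step 4: the second moment.* Let $Y$ be the average, over all triples, of
$$\mathbf 1(A_{u,t_+}\cap A_{u,t_-})\big/(\psi_{u,t_+}\psi_{u,t_-}).$$
By (19), $\mathbb EY\to1$. Two triples share no index, only their positive index, only their negative index, or both. Hence
$$\mathbb EY^2\le1+o(1)+\frac C{L^{d-1}\psi_+}+\frac C{L^{d-1}\psi_-}+\frac C{L^d\psi_+\psi_-}.$$
Since $sK(h)<1$, (18) shows that the last three terms tend to zero for small $\varepsilon$. Thus $Y\ge1/2$ w.h.p., and the number of successful triples is at least
$$cL^d\psi_+\psi_-=c\,n^{d-s\kappa(h)-(d+2C_1)\varepsilon}.$$
As $\varepsilon$ is arbitrary, Step 2 completes the proof. ∎

### Proof of Theorem 4.2

Fix a pattern of $d$ labels containing both signs. The interpolant $H$ and the weights are rational functions of the points. Differentiating $H(\xi_j)=\eta_j$ shows that $\xi\mapsto H$ is a submersion wherever the points are unisolvent and all $\nabla H(\xi_j)\ne0$. By Step 1 of the proof of Proposition 3.1 this holds somewhere, and by rationality it holds almost everywhere.

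Hence $H$ has an absolutely continuous law. In particular, $H\in\mathcal R$ almost surely. For two independent such interpolants, $H'\mp1$ is almost surely not a multiple of $H\mp1$.

No $w_j$ has an atom. Otherwise this rational function would be constant, and by symmetry so would all weights with the same label. Their sum $\bar f(H)$ would then be constant, contrary to absolute continuity.

By Lemma 2.1, only $O(n^{d-1})$ nonconstant P-stationary points have fewer than $d$ active indices. For a set $T$ of $d$ indices, let $I_T$ indicate that its interpolant $H_T$ is nonconstant, lies in $U$ and is P-stationary. Then
$$\mathcal N_n(U)=\sum_TI_T+O(n^{d-1}).$$

Condition on the samples in two fixed disjoint sets $T,T'$, each containing both labels. The weights in (3) converge almost surely to those in (6), which differ from $0$ and $\zeta$. The $2d$ fixed samples eventually satisfy (4), because $\delta_n\to0$.

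By Lemma 2.2(ii) and the coarea formula, the band $\{0<1-yH_T(x)<\delta_n\}$ has probability $(\sigma\kappa(H_T)+o(1))/n$, and likewise for $T'$. By Lemma 2.2(iv), the two bands meet in probability $o(1/n)$. Dominated convergence gives
$$\mathbb EI_T\to d!\,\nu_{\zeta,\sigma}(U),\qquad\mathbb EI_TI_{T'}\to\big(d!\,\nu_{\zeta,\sigma}(U)\big)^2.$$
Only a fraction $O(1/n)$ of the pairs $(T,T')$ intersect. Chebyshev's inequality completes the proof. ∎

### Proof of Corollaries 4.1–4.3

We first note that
$$\Gamma(h)<\zeta\ \Longrightarrow\ \nu_{\zeta,\sigma}(B(h,r))>0.\tag{20}$$
Indeed, Proposition 3.1(i) supplies a unisolvent representation. All nearby lists with the same labels have $H\in B(h,r)\cap\mathcal R$ and weights in $(0,\zeta)$.

Corollary 4.1 follows from (20) and Theorems 3.1, 4.1 and 4.2 with $(\zeta_n,\delta_n)=(\infty,0)$.

For Corollary 4.2(i), observe that $\zeta_n\cdot n\delta_n=2\lambda$. Thus $\lambda=o(\log n)$ and $\zeta>0$ imply $s=0$, and Theorem 4.1 applies. The first assertion of (ii) follows from $\Gamma>0$ and $K>0$.

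For the second assertion of (ii), let $t>|c_0|$. Then $h/t$ is regular and $\Gamma(h/t)=\bar f(h)/(Nt^2)\to0$ as $t\to\infty$. The coarea formula gives
$$\int_{|c_0|}^\infty\kappa(h/t)\,\frac{dt}t=P\big(yh(x)>|c_0|\big)\le1.$$
Hence $\liminf_{t\to\infty}K(h/t)=0$, and Theorem 4.1(ii) applies to some $h/t$.

For Corollary 4.3, condition (9) gives
$$\kappa_+(-h)=\int_{h=-1}\frac{\rho_+}{\|\nabla h\|}\,dS<\int_{h=-1}\frac{\rho_-}{\|\nabla h\|}\,dS=\kappa_-(h),$$
and similarly $\kappa_-(-h)<\kappa_+(h)$. Therefore $K(-h)<K(h)$. If $h=\beta\log(\rho_+/\rho_-)$, both ratios equal $e^{-1/\beta}$. Since $\Gamma(-h)=\Gamma(h)$, assertions (i) and (ii) follow from Theorem 4.1.

In (iii), $\zeta_n=\zeta$ and $n\delta_n=\sigma=2\lambda/\zeta$. For small $r$, continuity gives
$$\Delta:=\inf_{B(h,r)}\kappa-\sup_{B(-h,r)}\kappa>0.$$
By Theorem 4.2 and (20), the ratio converges in probability to
$$\frac{\nu_{\zeta,\sigma}(B(-h,r))}{\nu_{\zeta,\sigma}(B(h,r))}\ \ge\ e^{2\lambda\Delta/\zeta}\,\frac{\nu_{\zeta,0}(B(-h,r))}{\nu_{\zeta,0}(B(h,r))}.$$
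The last quotient is positive and does not depend on $\lambda$. ∎
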